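# Prediction-Guided Active Experiments with Adaptively Ordered Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ao, Chen and Simchi-Levi (2024) estimate a population mean efficiently when one predictor is read on every sampled unit and the outcome is observed with a probability that depends on the covariate. We allow any number of costly predictors, queried in an order that depends on their answers, under several budgets. We characterize the optimal variance $V^*$ through a Bellman recursion and prove that it is a lower bound for every adaptive procedure. We then attain $V^*$ with an exactly unbiased procedure that never exceeds its budgets. It needs only a moment of the outcome of order above two, and no assumption that fitted models converge. With $m$ measurements, $V^*$ can be smaller by a factor of order $m$ than the variance of every design that selects its predictors before reading them. Finally, augmented inverse-probability estimators lose a factor $(1+o(1))\ln^2 m$ in the worst case, even with the best adaptive ordering.

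## 1. Introduction

An experimenter who wants the mean outcome of a new treatment can often buy several substitutes for that outcome, such as a score from a small model, a judgment from a large language model, or further features of the unit. Each has a price, and the value of one depends on what the others have said. A triage model, for example, may reveal which specialist model is worth asking.

Ao, Chen and Simchi-Levi (2024), henceforth ACS, treat the case of one predictor. Their Prediction-Guided Active Experiment (PGAE) draws a covariate $X$ from a density $p$, reads the prediction, and observes the outcome with probability $\pi(X)$. Their main result, Theorem 4, states that an adaptive version attains the smallest efficiency bound among these designs. It assumes sub-Gaussian tails, a convergent predictor and consistent regression estimates. Later work admits several costly predictors, but optimizes over designs that select a unit's predictors before reading any of them.

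This leaves two questions. (1) What is the smallest variance when every answer may determine the next query? (2) Can one procedure attain it without knowing the distribution? The difficulty is that the sets of observed variables are no longer nested. The variance does not split into an explained and an unexplained part, so there is no explicit formula to minimize.

We first describe designs as flows and characterize the optimal variance $V^*$ and all optimal designs (Theorem 1). We then prove that no adaptive procedure improves on $V^*$, even if it revisits earlier units (Theorem 2), and that one pilot followed by one convex program attains it (Theorem 3).

Section 5 measures the gain. In the ACS model, with a fraction $\gamma$ of units experimented on, $V^*$ never exceeds the PGAE variance and can equal $\gamma$ times it. With many predictors the gain over existing designs is unbounded. We also determine the worst-case loss of the usual form of estimator, including its leading constant (Theorem 4).

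### 1.1. Related Work

**Adaptive Experimentation.** Learning a design from a pilot follows Hahn et al. (2011). Kato et al. (2024) and Kawato (2026) also optimize the covariate distribution. Armstrong (2022) and Li and Simchi-Levi (2026) prove efficiency bounds over adaptive designs with one assignment decision per unit. Our lower bound builds on Armstrong's idea of choosing a submodel in which no action yields more information than its price. Here that condition must hold for every sequence of queries.

**Prediction-Powered Inference (PPI).** PPI is due to Angelopoulos et al. (2023). Choosing which outcomes to observe from auxiliary information is studied by Gilbert et al. (2014) and Zrnic and Candès (2024). Three recent papers are closest to ours. Cowen-Breen et al. (2026) allocate sample sizes to subsets of predictors and prove minimax optimality given the covariance matrix. Brawand et al. (2026) choose the subset and the labeling probability from the covariate. Dong et al. (2026) minimize an estimated variance over three nested observation patterns, chosen from variables that are free. None of them optimizes over rules in which the answer of one costly predictor selects the next.

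**Missing Data and Optimal Design.** Our query rules are the randomized monotone missingness processes of Robins and Gill (1997). For a fixed design, the efficient influence function comes from inverting an information operator (Robins et al. 1994), and Lemma 1 is a version of that fact. Related variational formulas appear in Schaden and Ullmann (2020) and Berrett (2024). Theorem 1 follows the tradition of Elfving (1952) and Kiefer and Wolfowitz (1960). The proof of Theorem 4 uses randomized truncation as in Rhee and Glynn (2015), and squared logarithms are familiar from multilevel Monte Carlo (Giles 2008). The new point there is a sharp bound that depends only on the number of measurements.

## 2. Model

### 2.1. Basic Setup

A unit is a Euclidean random vector $Z=(X,U_1,\dots,U_m)$. The covariate $X$ has a known law $Q$. The measurements $U_1,\dots,U_{m-1}$ are predictions or other auxiliary information, and $U_m=Y\in\mathbb R$ is the outcome. The conditional law $P(\cdot\mid x)$ of the measurements is unknown. We assume $\mathbb EY^2<\infty$ and estimate $\theta=\mathbb EY$. For $S\subseteq[m]$, write $Z_S=(X,(U_j)_{j\in S})$.

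A family $\mathcal S$ lists the sets of measurements that may be held on one unit. Write $S\to S'$ if both sets belong to $\mathcal S$ and $S'$ adds one element to $S$. We assume that $\emptyset,[m]\in\mathcal S$ and that every member can be reached from $\emptyset$ along arrows.

Holding $S$ uses a vector $c(S)\in[0,\infty)^R$ of resources. We assume that $c(\emptyset)=0$, that $c$ is monotone under inclusion, and that $c(S')\ne c(S)$ when $S\to S'$. Each resource is scaled so that its budget is $T$. Two cases matter most.

- **The ACS model.** Here $U_1=W$ is the input of the predictor and $\mathcal S=\{\emptyset,\{1\},\{1,2\}\}$. The costs $c(\{1\})=(1,0)$ and $c(\{1,2\})=(1,1/\gamma)$ allow $T$ units and $\gamma T$ outcomes, where $0<\gamma\le1$.
- **The free-order model.** Here $\mathcal S$ contains all subsets, $R=1$, and $c(S)=\sum_{j\in S}c_j$ with prices $c_j>0$.

A covariate with unknown law is covered by treating it as the first measurement.

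### 2.2. Active Experiments with Adaptive Queries

At each step, using all past data and independent randomness, a *procedure* does one of the following.

1. It chooses a covariate value $x$, recruits an independent unit from $P(\cdot\mid x)$, and buys a first measurement on it.
2. It chooses any earlier unit and buys one more measurement, along an arrow.
3. It stops and reports $\hat\theta_T$.

The procedure has *budget $T$* if its number of steps is bounded and, under every law, the final sets $S_i$ of its units satisfy $\mathbb E\sum_i c(S_i)\le T\mathbf 1$. Computation is free. In particular, a continuously retrained prediction $f_t(X,W)$ is available once $W$ has been bought.

## 3. The Optimal Experimental Design

This section treats all units alike and takes $P$ as given. Sums over $S$ run over the nonempty members of $\mathcal S$. We use $0/0=0$ and $a/0=\infty$ for $a>0$.

### 3.1. Efficiency Bound

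A *design* $\phi$ assigns a function $\phi_{SS'}(Z_S)\ge0$ to each arrow, subject to
$$\rho_S:=\sum_{S''\to S}\phi_{S''S}-\sum_{S\to S'}\phi_{SS'}\ \ge 0\qquad(S\neq\emptyset).$$
Put $w(X)=\sum_{\emptyset\to S'}\phi_{\emptyset S'}=\sum_S\rho_S$.

The design recruits units with intensity $Tw\,dQ$. A unit at $S$ moves to $S'$ or stops with probabilities proportional to $\phi_{SS'}$ and $\rho_S$, and it never stops at $\emptyset$. By induction on $|S|$, it ends at $S$ with probability $\rho_S(Z_S)/w(X)$ given $Z$. Conversely, every randomized query rule defines a design: multiply by $w$ the probability, given $Z$, that it uses each arrow.

The cost of a design is $C(\phi)=\sum_Sc(S)\,\mathbb E\rho_S$. The design is *feasible* if $C(\phi)\le\mathbf 1$. It is *regular* if $w$ is bounded and all $\phi_{SS'}$ and $\rho_S$ are bounded away from zero.

The scores of the model form the space $\mathcal H=\{h\in L^2:\mathbb E[h\mid X]=0\}$. Write $h_S=\mathbb E[h\mid Z_S]$. The Fisher information per unit of budget and the semiparametric efficiency bound are
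$$I(\phi,h)=\sum_S\mathbb E[\rho_Sh_S^2],\qquad V(\phi)=\sup_{h\in\mathcal H}\{2\mathbb E[hY]-I(\phi,h)\}.$$
Rescaling $h$ shows that $V(\phi)$ is the supremum of the Cramér–Rao bounds $(\mathbb E[hY])^2/I(\phi,h)$. In particular, $V(t\phi)=V(\phi)/t$. Our benchmark is
$$V^*=\inf\{V(\phi):\phi\text{ feasible}\}.$$

### 3.2. Optimal Experimental Design

For $h\in\mathcal H$ and resource prices $\lambda\in[0,\infty)^R$, define by backward induction
$$J_S=\max\Big\{h_S^2-\lambda\cdot c(S),\ \max_{S\to S'}\mathbb E[J_{S'}\mid Z_S]\Big\},\qquad S\in\mathcal S.\tag{1}$$
Thus $J_\emptyset(x)\ge0$ is the largest expected excess of information over price that a unit with covariate $x$ can yield. Call $(h,\lambda)$ *admissible* if $J_\emptyset=0$ almost surely.

**Theorem 1.** *We have*
$$V^*=\max\{2\mathbb E[hY]-\lambda\cdot\mathbf 1:(h,\lambda)\text{ admissible}\}.\tag{2}$$
*The supremum in (2) is unchanged if $h$ must be bounded. The infimum defining $V^*$ is unchanged if $\phi$ must be regular.*

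*An optimal design exists. A feasible design is optimal if and only if some admissible $(h,\lambda)$ satisfies the following conditions.*

*(i) $Y-\sum_S\rho_Sh_S$ is a function of $X$.*

*(ii) The design moves or stops only when that choice attains the maximum in (1).*

*(iii) The design exhausts every resource with a positive price.*

### 3.3. Efficient Estimator

A *decomposition* $g$ is an identity $Y=g_\emptyset(X)+\sum_Sg_S(Z_S)$. Define
$$v(\phi,g)=\sum_S\mathbb E[g_S^2/\rho_S].$$

**Lemma 1.** *Every design and decomposition satisfy $V(\phi)\le v(\phi,g)$. If $\phi$ is regular, equality holds for some square-integrable decomposition.*

For a regular design, let $\bar w=\int w\,dQ$. Draw $X$ from $w\,dQ/\bar w$, follow the design to a final set $S$, and record
$$\xi=\int g_\emptyset\,dQ+\bar w\,\frac{g_S(Z_S)}{\rho_S(Z_S)}.\tag{3}$$
The pair $(Z,S)$ has density $\rho_S/\bar w$ with respect to the population law and counting measure. Hence every square-integrable decomposition gives
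$$\mathbb E\xi=\theta,\qquad \operatorname{Var}\xi\le\bar w\,v(\phi,g).$$
A feasible design pays for about $T\bar w$ units, so their average has variance at most about $v(\phi,g)/T$.

## 4. Adaptive Setting

### 4.1. Implementation

The function $v$ is jointly convex, so the design and the decomposition can be learned together.

For $k\ge1$, cut each real coordinate at the multiples of $2^{-k}$ in $[-k,k]$. This divides the range of $Z$ into $D_k$ cells. A *plan of level $k$* consists of a design $\phi$ and functions $g_S$ for $S\in\mathcal S\setminus\{[m]\}$. Each $\phi_{SS'}$ and $g_S$ depends only on the cell of $Z_S$, and everywhere
$$w\le k,\qquad \rho_S\ge1/k,\qquad |g_S|\le k.$$
We complete the decomposition by setting $g_{[m]}=Y-g_\emptyset-\sum_{S\ne[m]}g_S$.

Let $k$ be the largest integer with $D_k\le\ln T$, and put $\delta=T^{-1/16}$. Let $\bar Y$ be $Y$ clipped to $[-1/\delta,1/\delta]$. Write $\bar g$ for $g$ with the leading $Y$ in $g_{[m]}$ replaced by $\bar Y$.

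**Algorithm 1.**

**Step 1: Pilot.** Draw $n=\lceil T^{3/4}\rceil$ units from $Q$ and buy all their measurements. Let $\mathbb P_n$ denote their empirical mean.

**Step 2: Optimization.** Over plans of level $k$, solve the convex program
$$\hat V=\min\Big\{\sum_S\mathbb P_n[\bar g_S^2/\rho_S]\ :\ \sum_Sc(S)\,\mathbb P_n\rho_S\le\mathbf 1\Big\}.$$
Take the minimizer of least Euclidean norm.

**Step 3: Sampling.** Apply this plan to $N=\lfloor(1-\delta)T\bar w\rfloor$ new units, obtaining $\xi_1,\dots,\xi_N$ from (3). Report their average $\hat\theta_T$.

**Budget guard.** Before unit $i$ of Step 3, check that at least $2c([m])$ of the budget remains. If not, draw one new unit from $Q$, buy all its measurements, and set $\xi_i,\dots,\xi_N$ equal to its outcome.

### 4.2. Asymptotic Efficiency

For bounded $h\in\mathcal H$ and small $s$, let $P_s(du\mid x)=(1+sh(x,u))P(du\mid x)$. We use a version of $h$ that is centered at every $x$. The mean under $P_s$ is $\theta_s=\theta+s\,\mathbb E[hY]$.

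**Theorem 2.** *For every $\varepsilon>0$ there is a bounded $h\in\mathcal H$ such that all procedures with budget $T$ satisfy the following.*

*(a) The local minimax risk obeys*
$$\lim_{H\to\infty}\liminf_{T\to\infty}\sup_{|s|\le H/\sqrt T}T\,\mathbb E_s(\hat\theta_T-\theta_s)^2\ge V^*-\varepsilon.$$

*(b) For each fixed $T$, if $\hat\theta_T$ is unbiased for all small $s$, then $T\operatorname{Var}\hat\theta_T\ge V^*-\varepsilon$.*

*(c) If $\sqrt T(\hat\theta_T-\theta_s)\xrightarrow{d}\mathcal N(0,\sigma^2)$ under $s=t/\sqrt T$ for every $t$, then $\sigma^2\ge V^*-\varepsilon$.*

The main result shows that all three bounds are attained.

**Theorem 3.** *Suppose $\mathbb E|Y|^{2+\beta}<\infty$ for some $\beta>0$, which need not be known. For all $T$ above a threshold that does not depend on $P$, Algorithm 1 is exactly unbiased and uses at most $T$ of each resource on every run. Moreover,*
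$$T\,\mathbb E(\hat\theta_T-\theta)^2\to V^*,\qquad \sqrt T(\hat\theta_T-\theta)\xrightarrow{d}\mathcal N(0,V^*),\qquad \hat V\xrightarrow{p}V^*.$$
*These limits also hold under $P_{s_T}$, with $\theta_{s_T}$ in place of $\theta$, for every bounded $h$ and every $s_T\to0$.*

When $V^*>0$, the interval $\hat\theta_T\pm z_{\alpha/2}\sqrt{\hat V/T}$ therefore has asymptotic coverage $1-\alpha$. The theorem requires no smoothness and no consistent regression estimates. The optimal design need not be unique or bounded away from zero.

## 5. Comparison with Existing Designs

### 5.1. One Predictor

In the ACS model, let $Q$ have density $q$ and let $F=f(X,W)$ be any predictor. Put $\mu=\mathbb E[Y\mid X]$ and $\tau=\mathbb E[Y\mid X,F]$. The ACS efficiency bound is
$$V(p,\pi)=\mathbb E\Big[\frac{q(X)}{p(X)}\Big((\tau-\mu)^2+\frac{(Y-\tau)^2}{\pi(X)}\Big)\Big].$$
Let $V_{\rm PGAE}$ be its infimum subject to $\int p\pi\le\gamma$ and $0\le\pi\le1$. We compare with this value because the closed form in their Theorem 2 does not impose $\pi\le1$ and omits a factor $1/\gamma$ from its first term.

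**Proposition 1.** *We have $\gamma V_{\rm PGAE}\le V^*\le V_{\rm PGAE}$. For each $\gamma$, some bounded law has $V^*=\gamma V_{\rm PGAE}>0$.*

Theorem 3 thus lowers the variance in Theorem 4 of ACS and removes its convergence assumptions. It also replaces the sub-Gaussian conditions on $X$ and $Y-\mu$ by one moment of $Y$. With one predictor the gain has a classical source, namely letting the labeling decision depend on $W$. With many predictors there are new gains.

### 5.2. Many Predictors

We compare $V^*$ with two benchmarks in the free-order model.

A *subset design* chooses a set of predictors from $X$ and independent randomness, buys them, and then decides whether to buy $Y$. This class includes the designs of Cowen-Breen et al. (2026) and Brawand et al. (2026). Let $V_{\rm sub}$ be the infimum of $V(\phi)$ over feasible subset designs. This grants each of them an efficient estimator.

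The second benchmark allows any adaptive order but keeps the usual estimator. An *augmented scheme* has a seed $\omega$ independent of $Z$, an ordering $j_1,\dots,j_m$ of the measurements, and intensities $r_1\ge\dots\ge r_m\ge0$. With $\mathcal F_k=\sigma(X,\omega,U_{j_1},\dots,U_{j_k})$, both $j_k$ and $r_k$ must be $\mathcal F_{k-1}$-measurable. Units are recruited with intensity $r_1$ and pass from step $k$ to step $k+1$ with probability $r_{k+1}/r_k$.

Each step reached contributes the correction $(M_k-M_{k-1})/r_k$, where $M_k=\mathbb E[Y\mid\mathcal F_k]$. The variance and cost of the scheme are
$$\mathsf v=\sum_k\mathbb E\frac{(M_k-M_{k-1})^2}{r_k},\qquad \mathsf c=\sum_k\mathbb E[r_kc_{j_k}].$$
Let $V_{\rm aug}=\inf\mathsf v\,\mathsf c$ over schemes with $0<\mathsf c<\infty$. This is the least variance at unit cost. The estimators of ACS, Zrnic and Candès (2024) and Brawand et al. (2026) have this form, with fitted functions in place of the exact regressions $M_k$.

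**Theorem 4.** *In the free-order model the following hold.*

*(a) For all prices and all laws, $V_{\rm aug}\le(\ln m+4)^2\,V^*$.*

*(b) For all integers $L,n\ge1$ and all $a\ge1$, there is an instance with $m=Ln+2$ and a constant covariate in which*
$$0<V^*\le\Big(1+\frac1a\Big)^2,\qquad V_{\rm sub}\ge\frac L{2a},\qquad V_{\rm aug}\ge\ln^2\Big(1+\frac n{1+a}\Big).$$

Three choices of parameters give the comparisons announced above.

- With $n=a=1$, we get $V_{\rm sub}/V^*\ge(m-2)/8$.
- With $L=1$ and $a=\ln m$, the two parts show that the worst-case value of $V_{\rm aug}/V^*$ is $(1+o(1))\ln^2m$.
- With $L=n\to\infty$ and $a=1$, both benchmarks diverge while $V^*\le4$.

The outcome in these instances is Gaussian, so Algorithm 1 attains $V^*$ on each of them.

## 6. Conclusion

We found the exact efficiency bound for prediction-guided experiments with adaptively ordered queries, and an unbiased procedure that attains it. Reaching the bound requires, in general, both a richer design and a different estimator from those in current use. The attainment result is asymptotic for fixed $m$ and gives no rate. The convex program can also have size exponential in $m$. Finite-sample and computational guarantees for structured families of predictors remain open.

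## Appendix A. Proof of Main Results

Put $C_0=R/\min_{S\to S'}\|c(S')-c(S)\|_1$. Every feasible design has $\mathbb Ew\le C_0$. Every procedure with budget $T$ makes at most $C_0T$ purchases in expectation.

Let $\phi^0$ be the design that chooses uniformly among the available actions, with a constant $w$ small enough to be feasible. All its flows and stopping intensities are constants, bounded below by some $\kappa>0$. In particular, $I(\phi^0,h)\ge\kappa\|h\|_2^2$.

Conditional Jensen gives, for every design,
$$I(\phi,h)\le\mathbb E[wh^2].\tag{4}$$

### A.1. Proof of Lemma 1

Suppose $v(\phi,g)<\infty$ and let $A=\{w\le K\}$. Since $\rho_S\le K$ on $A$, each $g_S1_A$ is square integrable, and hence so is $g_\emptyset1_A$. For $h\in\mathcal H$,
$$2\mathbb E[hY1_A]=\sum_S2\mathbb E[h_Sg_S1_A]\le I(\phi,h)+v(\phi,g).$$
Letting $K\to\infty$ proves the inequality.

If $\phi$ is regular, then $\sqrt{I(\phi,\cdot)}$ is a Hilbert norm on $\mathcal H$ equivalent to the $L^2$ norm. The Riesz theorem gives $h\in\mathcal H$ with
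$$\sum_S\mathbb E[\rho_Sh_Se_S]=\mathbb E[eY]\qquad\text{for all }e\in\mathcal H.$$
Set $g_S=\rho_Sh_S$. Then $Y-\sum_Sg_S$ is orthogonal to $\mathcal H$, so it is a function of $X$. Finally,
$$v(\phi,g)=I(\phi,h)=2\mathbb E[hY]-I(\phi,h)\le V(\phi).\qquad\blacksquare$$

### A.2. Proof of Theorem 1

Let $I^*(h)$ be the supremum of $I(\phi,h)$ over feasible designs. Multiplying a design by $1\{w\le K\}$ shows that bounded designs give the same supremum. Put
$$\Psi(h)=2\mathbb E[hY]-I^*(h),\qquad V_{\rm dual}=\sup_{\mathcal H}\Psi.$$
Let $V_{\rm reg}$ be the infimum of $V$ over regular feasible designs. Clearly $V_{\rm dual}\le V^*\le V_{\rm reg}$.

**Step 1: There is no duality gap.** We use the minimax theorem of Fan (1953). Let $\mathcal D$ be convex, and let $\mathcal B$ be a compact convex subset of a Hausdorff topological vector space. If a real function on $\mathcal D\times\mathcal B$ is convex in its first argument, and concave and upper semicontinuous in its second, then $\inf_{\mathcal D}\max_{\mathcal B}=\max_{\mathcal B}\inf_{\mathcal D}$.

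Fix $\varepsilon\in(0,1)$. Let $\mathcal D$ be the set of bounded feasible designs, and put
$$\mathcal L(\phi,h)=2\mathbb E[hY]-I\big((1-\varepsilon)\phi+\varepsilon\phi^0,h\big).$$
This is negative outside the weakly compact ball $\mathcal B=\{h\in\mathcal H:\|h\|_2\le2\|Y\|_2/(\varepsilon\kappa)\}$. It is affine in $\phi$. It is concave and norm continuous in $h$, hence weakly upper semicontinuous. Each mixture $(1-\varepsilon)\phi+\varepsilon\phi^0$ is regular and feasible. Therefore
$$V_{\rm reg}\le\max_{\mathcal B}\inf_{\mathcal D}\mathcal L\le\sup_h\{2\mathbb E[hY]-(1-\varepsilon)I^*(h)\}=\frac{V_{\rm dual}}{1-\varepsilon}.$$
So the three values agree. The function $\Psi$ is weakly upper semicontinuous and at most $2\|h\|_2\|Y\|_2-\kappa\|h\|_2^2$. It therefore attains its supremum.

**Step 2: The Bellman condition.** For a bounded design, the definition of $\rho_S$ gives
$$\begin{aligned}\lambda\cdot C(\phi)-I(\phi,h)+\mathbb E[wJ_\emptyset]
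={}&\sum_S\mathbb E\big[\rho_S\big(J_S-h_S^2+\lambda\cdot c(S)\big)\big]\\
&+\sum_{S\to S'}\mathbb E\big[\phi_{SS'}\big(J_S-\mathbb E[J_{S'}\mid Z_S]\big)\big].\end{aligned}\tag{5}$$
The last sum includes the arrows from $\emptyset$. Every integrand on the right is nonnegative.

If $(h,\lambda)$ is admissible, (5) extends to all feasible designs by monotone convergence. Hence
$$I(\phi,h)\le\lambda\cdot C(\phi)\le\lambda\cdot\mathbf 1,$$
with equality throughout exactly when (ii) and (iii) hold. In particular, $I^*(h)\le\lambda\cdot\mathbf 1$.

Conversely, suppose $I^*(h)<\infty$. The function $\Gamma(b)=\sup\{I(\phi,h):C(\phi)\le b\}$ on $[0,\infty)^R$ is finite, concave, nondecreasing and positively homogeneous. A supergradient $\lambda$ at $\mathbf 1$ therefore satisfies
$$\lambda\ge0,\qquad\lambda\cdot\mathbf 1=I^*(h),\qquad\Gamma(b)\le\lambda\cdot b.$$
Apply (5) to the design with $w=1\{J_\emptyset>0\}$ that always takes a maximizing action in (1). This gives $\mathbb EJ_\emptyset=I(\phi,h)-\lambda\cdot C(\phi)\le0$. Thus $(h,\lambda)$ is admissible, and (2) follows from Step 1.

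**Step 3: Bounded scores suffice.** Let $h$ maximize $\Psi$ and fix $\eta>0$. Define
$$A_K=\big\{\mathbb E[h^21_{|h|>K}\mid X]\le\eta\big\},\qquad h^K=1_{A_K}\big(h1_{|h|\le K}-\mathbb E[h1_{|h|\le K}\mid X]\big).$$
Then $h^K\in\mathcal H$ is bounded, $h^K\to h$ in $L^2$, and $\mathbb E[(h^K-h1_{A_K})^2\mid X]\le\eta$.

The function $\sqrt{I^*}$ satisfies the triangle inequality, and $I^*(h1_{A_K})\le I^*(h)$. By (4),
$$\sqrt{I^*(h^K)}\le\sqrt{I^*(h)}+\sqrt{C_0\eta}.$$
Let $K\to\infty$ and then $\eta\to0$. Step 2 supplies the prices for $h^K$.

**Step 4: An optimal design exists.** By Komlós (1967), every $L^1$-bounded sequence of random vectors has a subsequence whose Cesàro means converge almost surely to an integrable limit. Since $V$ is convex, we obtain feasible designs $\phi^n\to\phi$ almost surely with $V(\phi^n)\to V^*$. The limit is a design, and it is feasible by Fatou's lemma.

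Let $A=\{\sup_nw^n\le K\}$. For $h\in\mathcal H$, dominated convergence gives $I(\phi^n,h1_A)\to I(\phi,h1_A)\le I(\phi,h)$. Hence $2\mathbb E[hY1_A]-I(\phi,h)\le V^*$. Letting $K\to\infty$ yields $V(\phi)\le V^*$.

**Step 5: The optimality conditions.** Let $\phi$ be optimal and let $(h,\lambda)$ attain (2). Then
$$V^*=V(\phi)\ge2\mathbb E[hY]-I(\phi,h)\ge2\mathbb E[hY]-\lambda\cdot\mathbf 1=V^*.$$
Equality in the second inequality gives (ii) and (iii). Equality in the first shows that $h$ attains $V(\phi)$. Differentiating along any $e\in\mathcal H$ supported on $\{w\le K\}$ gives $\mathbb E[e(Y-\sum_S\rho_Sh_S)]=0$. This proves (i).

Conversely, assume (i)–(iii) and take $g_S=\rho_Sh_S$. Lemma 1 and Step 2 give $V(\phi)\le I(\phi,h)=\lambda\cdot\mathbf 1$. Multiplying (i) by $h1\{w\le K\}$, taking expectations and letting $K\to\infty$ gives $\mathbb E[hY]=I(\phi,h)$. So the objective in (2) equals $\lambda\cdot\mathbf 1$, and $V(\phi)\le V^*$. $\blacksquare$

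### A.3. Proof of Theorem 2

We may assume $\varepsilon<V^*$. By Theorem 1 there is an admissible pair with bounded $h$ such that $\dot\theta=\mathbb E[hY]$ satisfies $2\dot\theta-\lambda\cdot\mathbf 1\ge V^*-\varepsilon$. Then $h\ne0$, so $\lambda\cdot\mathbf 1\ge I^*(h)>0$, and
$$\dot\theta^2/(\lambda\cdot\mathbf 1)\ge V^*-\varepsilon.\tag{6}$$

Compute all conditional expectations from fixed, jointly measurable disintegrations of $P(\cdot\mid x)$. Set $h=0$ on the $Q$-null set of $x$ where $h_\emptyset(x)\ne0$ or $J_\emptyset(x)\ne0$. Both functions then vanish at every $x$. Below, $s$ is small and $K$ denotes constants that do not depend on the procedure or on $T$.

**The likelihood.** The choices of the procedure depend only on observed data. Given the past, the result of a purchase $S\to S'$ therefore has its conditional law given that unit's $Z_S$. Its density under $P_s$ relative to $P$ is
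$$(1+sh_{S'})/(1+sh_S).\tag{7}$$
These factors telescope within each unit. The likelihood ratio of the whole experiment is thus $\prod_i(1+sh_{S_i})$, with each factor evaluated on its own unit. This is a polynomial in $s$ with bounded coefficients, so we may differentiate under expectations.

The score is $\sum_ia_i$, where $a_i=h_{S_i}/(1+sh_{S_i})$. Follow the $a_i$ during the experiment, starting each at zero. A purchase changes only one of them. By (7), that change has conditional mean zero under $P_s$. Hence $\sum_{i\ne j}a_ia_j$ is a martingale, and the Fisher information is
$$\mathcal I_T(s)=\mathbb E_s\sum_ia_i^2\le(1+K|s|)\,\mathbb E_s\sum_ih_{S_i}^2.$$

**The information bound.** Now follow $\sum_iJ_{S_i}$. A new unit enters with value $J_\emptyset(x)=0$. The functions $J_S$ are bounded. So by (1) and (7), each purchase raises the sum by at most $K|s|$ in conditional expectation. Therefore
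$$\mathbb E_s\sum_i\big(h_{S_i}^2-\lambda\cdot c(S_i)\big)\le\mathbb E_s\sum_iJ_{S_i}\le KC_0T|s|.$$
The budget constraint now gives
$$\mathcal I_T(s)\le T(\lambda\cdot\mathbf 1+K|s|).\tag{8}$$

**The three claims.** Part (b) follows from (6), (8) and the Cramér–Rao inequality at $s=0$.

For (a), fix a smooth density supported on $[-1,1]$ with finite Fisher information $I_0$. Rescale it to a prior on $|s|\le H/\sqrt T$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for the linear target $\theta_s$ below by $\dot\theta^2$ divided by the sum of the average Fisher information and the information of the prior. Hence
$$T\times\text{Bayes risk}\ \ge\ \frac{\dot\theta^2}{\lambda\cdot\mathbf 1+KH/\sqrt T+I_0/H^2}.\tag{9}$$
Let $T\to\infty$ and then $H\to\infty$.

For (c), project $\hat\theta_T$ onto the interval $\{\theta_s:|s|\le H/\sqrt T\}$. The scaled loss of the projection is at most $\min\{T(\hat\theta_T-\theta_s)^2,4H^2\dot\theta^2\}$. By bounded convergence, its scaled Bayes risk has limit superior at most $\sigma^2$. Apply (9) to the projection and let $H\to\infty$. $\blacksquare$

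### A.4. Proof of Theorem 3

Note that $k\to\infty$ and $k\le D_k\le\ln T$. For large $T$, the design $\phi^0$ with $g_S=0$ for $S\ne[m]$ is feasible in the convex program. The feasible set is compact, so the minimizer exists. The guard always leaves enough for one complete unit, so the budgets hold on every run.

We work under $P_{s_T}$, which includes the case $s_T=0$, and write $\theta$ for $\theta_{s_T}$. The integrands of $v$ and $C$ are nonnegative. Their values under $P_{s_T}$ and $P$ therefore agree up to a factor $1+o(1)$, uniformly over designs and decompositions.

**Step 1: A comparison plan.** Fix $\varepsilon>0$. Theorem 1, Lemma 1 and a slight rescaling give a regular design and a square-integrable decomposition such that, under $P$, every coordinate of $C$ is below 1 and $v<V^*+\varepsilon$.

Replace $w$, the action probabilities at each $S$, and each $g_S$ with $S\ne[m]$ by their conditional means given the level-$j$ cell of their argument. On null cells, use any values that obey the same bounds. The partitions are nested and generate the Borel sets. The replacements therefore converge almost surely and in $L^2$ as $j\to\infty$.

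The intensity $w$ and all action probabilities stay within fixed positive bounds, and hence so does each $\rho_S$. It follows that $C$ and $v$ converge. Fix $j$ so large that both strict inequalities persist. The result is a plan of level $k$ for all large $k$.

**Step 2: The pilot.** Let $\mathcal E$ be the event that, for every cell $A$ and $i=0,1,2$, the mean $\mathbb P_n[\bar Y^i1_A]$ is within $T^{-1/8}$ of its expectation. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le6D_k\exp(-T^{1/4}/2).$$

On each cell, the integrand of the objective is a quadratic in $\bar Y$ with coefficients $O(k^3)$. So on $\mathcal E$, the empirical objective and cost differ from $v(\phi,\bar g)$ and $C(\phi)$ by $O(T^{-1/8}\ln^4T)=o(\delta)$, uniformly over plans. Also, uniformly over plans,
$$\big|\sqrt{v(\phi,g)}-\sqrt{v(\phi,\bar g)}\big|^2\le k\,\mathbb E(Y-\bar Y)^2\le k\delta^\beta\,\mathbb E|Y|^{2+\beta}\to0.\tag{10}$$

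From now on, $(\phi,g)$ denotes the selected plan. On $\mathcal E$, the comparison plan is feasible for large $T$. Since $\varepsilon$ was arbitrary, uniformly on $\mathcal E$,
$$C(\phi)\le(1+o(\delta))\mathbf 1,\qquad v(\phi,g)=\hat V+o(1)\le V^*+o(1).\tag{11}$$

**Step 3: The estimator without the guard.** Let $\tilde\theta$ be the average of $N$ copies of (3), independent given the pilot. It is conditionally unbiased.

Condition on the pilot and put
$$b=\sum_S\mathbb Eg_S,\qquad g_S'=g_S-b\rho_S/\bar w,\qquad g'_\emptyset=g_\emptyset+bw/\bar w.$$
Then $g'$ is a decomposition, and $\operatorname{Var}(\xi)/\bar w=v(\phi,g')\le v(\phi,g)$. On $\mathcal E$, Lemma 1 and the cost bound in (11) give $v(\phi,g')\ge V^*-o(1)$.

Since $1/k\le\bar w\le k$, we have $N=(1-o(1))T\bar w$. Hence, uniformly on $\mathcal E$,
$$T\operatorname{Var}(\tilde\theta\mid\text{pilot})\to V^*,\qquad\hat V\to V^*.$$
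Every plan has $\operatorname{Var}\xi=O(k^4)$, so $\mathcal E^c$ contributes $o(1/T)$ to the risk. Thus $T\,\mathbb E(\tilde\theta-\theta)^2\to V^*$.

For normality, replace $g$ by $\bar g$ in (3) and center the summands. By the bound in (10), this changes $\sqrt T(\tilde\theta-\theta)$ by a term whose variance tends to zero. Each remaining summand is $O(T^{-1/2}k(k+1/\delta))=o(1)$. The Lindeberg–Feller theorem applies conditionally along every sequence of pilots in $\mathcal E$, and gives the limit $\mathcal N(0,V^*)$.

**Step 4: The guard.** Couple the guarded and unguarded runs. Suppose the guard acts at index $\nu\le N$ and draws the outcome $Y'$. With $\xi_i$ denoting the unguarded values,
$$\hat\theta_T-\tilde\theta=N^{-1}\sum_{i\ge\nu}(Y'-\xi_i).$$
The event $\{\nu=i\}$ depends only on the pilot and the units before $i$. Given those data, this difference has mean zero and variance $O(k^4)$. Hence $\hat\theta_T$ is exactly unbiased, and
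$$\mathbb E(\hat\theta_T-\tilde\theta)^2=O(k^4)\,\mathbb P(\nu\le N).$$

On $\mathcal E$, the $N$ unguarded units have expected cost at most $(1-\delta+o(\delta))T$ in each resource. The pilot costs $o(\delta T)$. For large $T$, the guard can therefore act only if some total cost exceeds its mean by $\delta T/2$. Since $N\le kT$, Hoeffding's inequality gives a constant $K>0$ with
$$\mathbb P(\nu\le N)\le\mathbb P(\mathcal E^c)+R\exp(-K\delta^2T/k).$$
Thus $T\,\mathbb E(\hat\theta_T-\tilde\theta)^2\to0$, and all the limits pass to $\hat\theta_T$. $\blacksquare$

### A.5. Proof of Proposition 1

Given a feasible pair $(p,\pi)$, take $w=p/q$ and buy $Y$ with probability $\pi(X)$. The decomposition
$$g_\emptyset=\mu,\qquad g_{\{1\}}=(1-\pi)(\tau-\mu),\qquad g_{\{1,2\}}=Y-\tau+\pi(\tau-\mu)$$
has $v=V(p,\pi)$. Lemma 1 gives $V^*\le V_{\rm PGAE}$.

Conversely, a regular feasible design has $\mathbb Ew\le1$. Using (4) with $h=(Y-\mu)/w$, and putting $p=wq/\mathbb Ew$, we obtain
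$$V(\phi)\ge\mathbb E[(Y-\mu)^2/w]\ge\gamma V(p,\gamma)\ge\gamma V_{\rm PGAE}.$$
By Theorem 1, this proves the lower bound.

For equality, let $F=W$ be Bernoulli$(\gamma)$ and independent of $X$. Let $Y$ be $W$ times an independent fair sign. Taking $w=1$, buying $Y$ exactly when $W=1$, and setting $g_{\{1,2\}}=Y$ gives $V^*\le\gamma$. Here $\tau=\mu=0$, so Cauchy–Schwarz gives $V(p,\pi)=\gamma\int q^2/(p\pi)\ge1$ for every feasible pair. With the lower bound, this forces $V^*=\gamma$ and $V_{\rm PGAE}=1$. $\blacksquare$

### A.6. Proof of Theorem 4

For any augmented scheme, put $b_k=1/r_k$. For $b>0$, let $A_b=\{j_k:b_k\le b\}$. Since $\{b_k\le b\}\in\mathcal F_{k-1}$, the size $|A_b|$ is a stopping time. Write $\mathcal G_b=\mathcal F_{|A_b|}$. Orthogonality of martingale increments and Tonelli's theorem give
$$\mathsf v=\int_0^\infty\mathbb E\operatorname{Var}(Y\mid\mathcal G_b)\,db,\qquad \mathsf c=\int_0^\infty\mathbb E\,c(A_b)\,\frac{db}{b^2}.\tag{12}$$

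#### Part (a)

Fix a regular feasible design $\phi$ and a square-integrable decomposition $g$. We construct an augmented scheme with
$$\mathsf c\le\ln m+3,\qquad \mathsf v\le(\ln m+5)\,v(\phi,g).\tag{13}$$
By Theorem 1 and Lemma 1, this suffices. Relabel the measurements so that $c_1\le\dots\le c_m$. The outcome need no longer be last.

**Step 1: The scheme.** A *run* is a simulated execution of the query rule of $\phi$ on the given unit, with fresh randomness. Let runs arrive at the times of a Poisson process of rate $w(X)$. The seed consists of the underlying unit-rate process, the randomness of each run, and an independent uniform variable $\eta\in(0,1)$ for each run. Given $Z$, runs with final set $S$ arrive at rate $\rho_S$. Call $\max S$ the *height* of such a run.

Among the runs that have arrived by time $b$, let $\ell_b$ be the second largest height and $\ell_b'$ the $(m+1)$-th largest. Each is zero if there are too few runs. At time $b$, execute every arrived run until it ends or first asks for an index above $\ell_b$. In addition, buy measurements $1,\dots,\ell_b'$. Let $A_b$ be the set of measurements used.

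This can be done without buying anything outside $A_b$. Start with ceiling $\ell=0$, and advance each run until it ends or asks for an index above $\ell$. The blocked runs are exactly those of height above $\ell$. If at least two are blocked, raise the ceiling by one and repeat. The routine stops at $\ell_b$, and the counts of blocked runs also determine $\ell_b'$.

The sets $A_b$ increase with $b$ and eventually equal $[m]$, since $\rho_{[m]}>0$. Apply the routine at successive arrival times. Let $j_k$ be the $k$-th distinct measurement bought and $b_k$ the time of its purchase. Both are $\mathcal F_{k-1}$-measurable, so $r_k=1/b_k$ defines an augmented scheme.

**Step 2: The cost.** Condition on $Z$ and put
$$d_j=\sum_{S\ni j}\rho_S,\qquad t_j=\sum_{\max S\ge j}\rho_S,\qquad C_Z=\sum_S\rho_Sc(S)=\sum_jc_jd_j.$$
Then $0<d_j\le t_j$. Also $c_jt_j\le C_Z$, because every set of height at least $j$ costs at least $c_j$.

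Let $B_j$ be the first time at which one arrived run contains $j$ and a different arrived run has height at least $j$. Let $B_j'$ be the arrival time of the $(m+1)$-th run of height at least $j$. Measurement $j$ is not bought before $\min(B_j,B_j')$.

The time $B_j'$ has a gamma law with shape $m+1$ and rate $t_j$, so $\mathbb E[1/B_j']=t_j/m$. Counting runs and ordered pairs of runs gives $\mathbb P(B_j\le b)\le\min\{1,\,bd_j,\,b^2d_jt_j\}$. Hence
$$\mathbb E[1/B_j]=\int_0^\infty\mathbb P(B_j\le b)\frac{db}{b^2}\le d_j\Big(2+\ln\frac{t_j}{d_j}\Big).$$
Apply Jensen's inequality with weights $c_jd_j/C_Z$. The conditional cost is at most
$$2C_Z+C_Z\ln\frac{\sum_jc_jt_j}{C_Z}+\frac1m\sum_jc_jt_j\le(\ln m+3)\,C_Z.$$
Since $\mathbb EC_Z\le1$, the first bound in (13) follows.

**Step 3: A prediction available at time $b$.** Condition on $Z$ again and set $t_{m+1}=0$. Give a run with final set $S$ and height $\ell$ the position and mark
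$$u=t_{\ell+1}+\eta(t_\ell-t_{\ell+1}),\qquad\zeta=g_S/\rho_S.$$
The runs that have arrived by time $b$ form a marked Poisson process of rate $b$ on $(0,w)$, with greater heights at smaller positions. For the analysis, extend it to $(0,\infty)$ by points with mark zero.

Let $f(u)$ and $f_2(u)$ be the mean and second moment of a mark at $u$. Then
$$\int_0^\infty f=Y-g_\emptyset,\qquad\int_0^\infty f_2=v_Z:=\sum_Sg_S^2/\rho_S.$$
List the points as $u_1<u_2<\cdots$, with marks $\zeta_1,\zeta_2,\dots$, and define
$$\hat Y_b=g_\emptyset+\frac1b\sum_{i=2}^{m+1}\zeta_i+\int_{u_{m+1}}^\infty f(u)\,du.$$

We check that $\hat Y_b$ is $\mathcal G_b$-measurable. All runs except possibly the first in this list are fully executed, and a blocked run must be first. So the order of the runs and the marks $\zeta_2,\dots,\zeta_{m+1}$ are known.

If fewer than $m+1$ runs have arrived, the integral is zero. Otherwise the run at $u_{m+1}$ has height $\ell_b'$, and measurements $1,\dots,\ell_b'$ have been bought. They determine $\rho_S$ and $g_S$ for all $S\subseteq[\ell_b']$. They also determine $t_j=w-\sum_{\max S<j}\rho_S$ for $j\le\ell_b'+1$. Hence they determine $u_{m+1}$ and the integral.

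**Step 4: The variance.** Put $\Phi(u)=\int_0^uf$. Then
$$\hat Y_b-Y=-\Phi(u_1)+\Big(\frac1b\sum_{i=2}^{m+1}\zeta_i-\int_{u_1}^{u_{m+1}}f\Big).$$
The bracket is a compensated Poisson integral over the predictable interval $(u_1,u_{m+1}]$. It has mean zero given $u_1$, and $u_1$ is exponential with rate $b$. The isometry for compensated Poisson integrals gives
$$\mathbb E[(\hat Y_b-Y)^2\mid Z]=\int_0^\infty be^{-bu}\Phi(u)^2\,du+\frac1b\int_0^\infty f_2(u)\sum_{i=1}^m e^{-bu}\frac{(bu)^i}{i!}\,du.$$

Integrate over $b$, using
$$\int_0^\infty be^{-bu}\,db=\frac1{u^2},\qquad\int_0^\infty e^{-bu}\frac{(bu)^i}{i!}\,\frac{db}b=\frac1i.$$
Hardy's inequality states that $\int_0^\infty\Phi(u)^2u^{-2}du\le4\int_0^\infty f^2$. Since $f^2\le f_2$, we obtain
$$\int_0^\infty\mathbb E[(\hat Y_b-Y)^2\mid Z]\,db\le\Big(4+\sum_{i=1}^m\frac1i\Big)v_Z\le(\ln m+5)\,v_Z.$$
Finally, $\mathbb E\operatorname{Var}(Y\mid\mathcal G_b)\le\mathbb E(\hat Y_b-Y)^2$ and $\mathbb Ev_Z=v(\phi,g)$. By (12), the second bound in (13) follows.

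#### Part (b)

Take $L$ panels of $n$ predictors,
$$U_{l,i}=\Theta_l+\epsilon_{l,i},\qquad\Theta_l\sim\mathcal N(0,1/a),\qquad\epsilon_{l,i}\sim\mathcal N(0,1).$$
Add a pointer $G$ that is uniform on $[L]$. All $\Theta_l$, all $\epsilon_{l,i}$ and $G$ are independent. The outcome is $Y=n^{-1}\sum_iU_{G,i}$. The pointer costs $1/a$, each panel member costs 1, and the outcome costs $Ln$.

**The optimal variance.** Take $w=(1+1/a)^{-1}$. Buy $G$ and then one uniformly chosen member of panel $G$. This design is feasible. For the set consisting of the pointer and member $(l,i)$, we have $\rho_S=w1\{G=l\}/n$. Take $g_S=1\{G=l\}U_{l,i}/n$ for these sets and zero for all others. Lemma 1 gives $V^*\le(1+1/a)^2$. Using (4) with $h=\operatorname{sign}Y$ gives $V^*\ge(\mathbb E|Y|)^2/C_0>0$.

**Subset designs.** Keep $h=\operatorname{sign}Y$. By conditional Jensen,
$$I(\phi,h)\le\sum_S\mathbb E\big[\rho_S\,\mathbb E[h\mid Z_S,G]^2\big].$$
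The squared conditional mean is at most 1. It vanishes unless $S$ contains the outcome or meets panel $G$.

In a subset design the set of predictors is independent of $G$. It therefore meets panel $G$ with probability at most its expected price divided by $L$. The outcome costs at least $L$. Hence $I(\phi,h)\le C(\phi)/L\le1/L$. Since $Y$ is centered Gaussian with variance at least $1/a$,
$$V(\phi)\ge L(\mathbb E|Y|)^2\ge\frac L{2a}.$$

**Augmented schemes.** Given $G$ and any $i$ members of panel $G$, the conditional variance of $\Theta_G$ is $1/(i+a)$. The conditional mean of $Y$ is $1+a/n$ times that of $\Theta_G$. So the conditional variance of $Y$ given $G$ and $\nu$ members is $\sum_{i=\nu+1}^n\sigma_i^2$, where
$$\sigma_i^2=\frac{(1+a/n)^2}{(i+a-1)(i+a)}\ge\frac1{(i+a)^2}.$$

For any augmented scheme, let $\nu_b$ be the number of members of panel $G$ in $A_b$. Set $\nu_b=n$ if $A_b$ contains the outcome. Then $c(A_b)\ge\nu_b$.

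The event $\{A_b=S\}$ is determined by the seed and $Z_S$, so it carries no further information about unobserved measurements. Conditioning also on $G$ therefore gives
$$\mathbb E\operatorname{Var}(Y\mid\mathcal G_b)\ge\mathbb E\sum_{i>\nu_b}\sigma_i^2.$$
By (12),
$$\mathsf v+\mathsf c\ge\sum_{i=1}^n\int_0^\infty\min\{\sigma_i^2,b^{-2}\}\,db=2\sum_{i=1}^n\sigma_i\ge2\ln\Big(1+\frac n{1+a}\Big).$$
Multiplying all intensities by $t>0$ replaces the left side by $\mathsf v/t+t\,\mathsf c$. Minimizing over $t$ gives $\mathsf v\,\mathsf c\ge\ln^2\big(1+n/(1+a)\big)$. $\blacksquare$
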